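# Robust portfolio optimization with one diagonal estimation-error matrix for several risk levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a fixed risk threshold, the long-only robust Markowitz model can be made to lose arbitrarily little expected return by a suitable choice of diagonal estimation-error matrix. We ask what happens when the same matrix must serve several thresholds, as it does whenever a robust frontier is drawn. Suppose the expected returns are estimated from $N$ normal samples. For almost every market, take two thresholds on a nondegenerate segment of the frontier with at least four assets held. We show that the best diagonal matrix then closes only an $O(1/N)$ fraction of the total gap left by the Markowitz model. For $K$ thresholds, we measure each loss relative to the shortfall of the true frontier from the best asset. The worst-case relative loss of the best diagonal matrix lies between $(\sqrt{K-1}-1)/2$ and $(\sqrt K-1)/2$, and it is NP-hard to distinguish markets where it is at most $2^{-K}$ from markets where it is at least $\sqrt K/2-5$. A diagonal matrix plus a rank-one term has arbitrarily small loss on the whole frontier. Throughout, the matrix may depend on the true expected returns but not on the realized estimate.

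*Key words:* portfolio optimization; robust optimization; efficient frontier; estimation error; bilevel programming

## 1. Introduction

An investor divides her wealth among $n$ assets whose returns have expectation $\mu$ and positive definite covariance matrix $\Sigma$. We call $(\mu,\Sigma)$ a *market*. Let $\Delta=\{x\ge 0:\mathbf 1^\top x=1\}$. For a risk threshold $v$, the model of Markowitz (1952) is

$$\max\{\mu^\top x: x\in\mathcal X(v)\},\qquad \mathcal X(v)=\{x\in\Delta: x^\top\Sigma x\le v\}.\tag{1}$$

Only an estimate $\hat\mu$ of $\mu$ is available. Guarding against an ellipsoid of errors around $\hat\mu$ leads to the robust problem (Ben-Tal and Nemirovski 1999)

$$\max\{\hat\mu^\top x-\|x\|_\Xi: x\in\mathcal X(v)\},\qquad \|x\|_\Xi=\sqrt{x^\top\Xi x}.\tag{2}$$

The *estimation-error matrix* $\Xi$ is positive definite, and we absorb the radius of the ellipsoid into it.

Stubbs and Vance (2005) advise taking $\Xi$ diagonal. Cornuéjols, Elçi and Köppe (2022) give this advice a theoretical basis. For any market, any threshold and any finite list of estimates, they construct from $\mu$ a diagonal matrix whose robust portfolios come arbitrarily close to the optimal value of (1). Cornuéjols, Elçi and Patil (2024) continue this work with an empirical study of diagonal matrices.

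The matrix in this construction depends on $v$. An estimation-error matrix, however, is meant to describe the estimate, which does not change with the investor's appetite for risk. Accordingly, each robust frontier plotted by Cornuéjols et al. (2022) keeps $\Xi$ fixed while $v$ varies. Can one diagonal matrix bring the actual frontier, in the sense of Broadie (1993), close to the true frontier at more than one point?

**Our contribution.** We show that in general it cannot, and we determine how much is lost. All our lower bounds apply even to matrices chosen with knowledge of $\mu$.

We begin with two thresholds and $\hat\mu\sim\mathrm{Normal}(\mu,\Sigma/N)$. Suppose both thresholds lie on a nondegenerate segment of the frontier where at least four assets are held. For almost every market, a diagonal matrix closes at most an $O(1/N)$ fraction of the total gap between the Markowitz portfolios and the true optima (Theorem 1). At either threshold alone, the fraction can be made arbitrarily close to one.

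We then define the *price* of diagonal matrices as the least loss they can guarantee, relative to the shortfall of the true frontier from the best asset. With $K$ thresholds, an explicit matrix shows that the price is at most $(\sqrt K-1)/2$ (Theorem 2). With normal estimates, it can be arbitrarily close to $(\sqrt{K-1}-1)/2$ (Theorem 3). For the whole frontier, the worst-case price is of order $\sqrt n$.

Finally, we consider the bilevel problem of finding the best diagonal matrix. With one threshold its value is always zero. With $K$ thresholds and normal estimates, it is NP-hard to distinguish a nearly zero price from a price within an additive constant of the universal upper bound (Theorem 4).

Several of our tools have precedents. Lam (2021) shows that a vanishing, nondegenerate regularizer cannot improve empirical optimization to first order. Gotoh, Kim and Lim (2021) find, for smooth divergence penalties, that the best parameter has order $1/N$ and gains order $1/N^2$. The first step in the proof of Theorem 1 is an expansion of the same kind. Its conclusion is false for the class of diagonal matrices at one threshold. What we add is that a second threshold makes the whole class uniformly nondegenerate and forces the radius to vanish.

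Imitating one $\ell_1$ problem with a weighted quadratic penalty is the idea behind adaptive ridge regression (Grandvalet 1998). Goranci et al. (2023) use mixtures of such penalties for oblivious routing. Mairal and Yu (2012) use separated scales, as we do, to build complicated solution paths. Wang, Van Parys and Stellato (2023) learn uncertainty sets from the decisions they produce. To our knowledge, the loss from sharing a diagonal matrix along a frontier has not been studied.

Section 2 sets up the problem and Section 3 treats two thresholds. Section 4 bounds the price, and Section 5 proves the hardness result. Section 6 concludes. One construction is deferred to the E-Companion.

## 2. One matrix for several risk thresholds

Thresholds are always strictly larger than the minimum variance on $\Delta$, so Slater's condition holds. Let $x^*(v)$ solve (1) and let $\hat x$ solve (2). The latter is unique because $\|\cdot\|_\Xi$ is strictly convex on $\Delta$. Put

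$$c=(\max_i\mu_i)\mathbf 1-\mu,\qquad s(v)=c^\top x^*(v).$$

The *shortfall* $s(v)$ is the expected return that a fully informed investor gives up to respect the threshold $v$. The loss due to estimation is

$$\operatorname{loss}(v,\hat\mu,\Xi)=\mu^\top x^*(v)-\mu^\top\hat x=c^\top\hat x-s(v).$$

Fix a distribution of $\hat\mu$ and a nonempty set $V$ of thresholds. The *price* $\pi(V)$ is the infimum of all $\rho\ge0$ with the following property: for every $\epsilon>0$, some diagonal $\Xi$ satisfies

$$\mathbb E\operatorname{loss}(v,\hat\mu,\Xi)\le\rho\,s(v)+\epsilon\quad\text{for all }v\in V.$$

When $V$ is finite and $s>0$ on $V$, this is the value of a bilevel program whose lower level is (2):

$$\pi(V)=\inf_{\Xi\text{ diagonal}}\ \max_{v\in V}\ \frac{\mathbb E\operatorname{loss}(v,\hat\mu,\Xi)}{s(v)}.\tag{3}$$

We write $\pi_0(V)$ for the price when $\hat\mu=0$. The diagonal of $\Xi$ is $\xi$, the entrywise product is $\circ$, and $e_i$ is a unit vector. For a vector $d\ge0$ we put $\|y\|_d^2=\sum_i d_iy_i^2$.

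**Lemma 1.** *Let $\Xi$ be positive definite.*

*1. For all $x\in\mathcal X(v)$,*

$$\hat x^\top\Xi(\hat x-x)\le\|\hat x\|_\Xi\ \hat\mu^\top(\hat x-x),\tag{4}$$

$$\|\hat x-x/2\|_\Xi\le\|x/2\|_\Xi+\max\{0,\hat\mu^\top(\hat x-x)\}.\tag{5}$$

*2. For every distribution of $\hat\mu$, $\mathbb E\operatorname{loss}(v,\hat\mu,M^2\Xi)\to\operatorname{loss}(v,0,\Xi)$ uniformly in $v$ as $M\to\infty$. In particular, $\pi(V)\le\pi_0(V)$.*

*Proof.* Inequality (4) is the first-order condition for (2). Its left side equals $\|\hat x-x/2\|_\Xi^2-\|x/2\|_\Xi^2$. Since $\|\hat x\|_\Xi\le\|\hat x-x/2\|_\Xi+\|x/2\|_\Xi$, we obtain (5).

Let $x^M$ solve (2) for $(\hat\mu,M^2\Xi)$ and let $x^0$ solve it for $(0,\Xi)$. Testing each against the other in (4) and adding gives

$$\|x^M-x^0\|_\Xi^2\le \frac2M\,\|\hat\mu\|_\infty\max_{x\in\Delta}\|x\|_\Xi .$$

This bound does not involve $v$, and losses are bounded. Dominated convergence finishes the proof. □

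If $\Xi$ need not be diagonal, sharing it among thresholds costs nothing.

**Proposition 1.** *For every market, every distribution of $\hat\mu$ and every $\epsilon>0$, a sufficiently large multiple of $cc^\top+\epsilon^2I$ has expected loss at most $2\epsilon$ at all thresholds.*

*Proof.* For $\Xi=cc^\top+\epsilon^2I$ and $\hat\mu=0$, we have $c^\top\hat x\le\|\hat x\|_\Xi\le\|x^*(v)\|_\Xi\le s(v)+\epsilon$. Now apply Lemma 1. □

The rank-one term cannot be dropped, even for uncorrelated assets.

**Example 1.** Let $\Sigma=I$, $\mu=(2,1,0)$ and $\hat\mu=0$. The portfolios $(\frac12,\frac13,\frac16)$ and $(\frac35,\frac13,\frac1{15})$ are the unique true optima at their own variances. For diagonal $\Xi$, a positive solution of (2) satisfies $(\xi_i+\lambda)x_i=\nu$ for some multipliers $\lambda,\nu$. Whenever $x_1\ne x_2$, it follows that

$$\frac{1/x_3-1/x_1}{1/x_2-1/x_1}=\frac{\xi_3-\xi_1}{\xi_2-\xi_1}.$$

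The right side does not depend on $v$. The left side equals $4$ at the first portfolio and $10$ at the second. Hence the two losses cannot both tend to zero.

## 3. Two thresholds leave almost all of the gap open

Call $v_1,v_2$ a *regular pair* if both of the following hold.

- The true optima $x^1\ne x^2$ have the same support $S$.
- For $k=1,2$, problem (1) has multipliers $\nu_k$ and $\lambda_k>0$ whose reduced-cost vector $\mu-\nu_k\mathbf 1-\lambda_k\Sigma x^k$ is zero on $S$ and negative off $S$.

Thus both points lie on one segment of the frontier and satisfy strict complementarity. Since $\lambda_k>0$, the optimum $x^k$ is unique and has variance $v_k$.

**Lemma 2.** *For Lebesgue-almost every market and every regular pair with $|S|\ge4$, the vector $\mu_S$ is not constant, and no nonzero $d\in\mathbb R^S$ satisfies $d\circ x^k_S\in\operatorname{span}(\mathbf 1,\mu_S)$ for both $k=1,2$.*

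*Proof.* There are finitely many sets $S$, so we fix one and restrict all vectors to it. Let $P=\Sigma_{SS}^{-1}\mathbf 1$ and $Q=\Sigma_{SS}^{-1}\mu$. The Gram determinant of $P,Q,\mu\circ P,\mu\circ Q$ is a rational function of the market. We show that it is not identically zero.

Take $\mu$ with distinct entries summing to zero. Let $q=\mu+t\,(\mu\circ\mu-\|\mu\|^2\mathbf 1/|S|)$, with $t>0$ so small that $\mu^\top q>0$. The matrix

$$\Sigma_{SS}^{-1}=I-\frac{\mu\mu^\top}{\|\mu\|^2}+\frac{qq^\top}{\mu^\top q}$$

is positive definite and gives $P=\mathbf 1$ and $Q=q$. The four vectors are then polynomials of degrees $0,2,1,3$ evaluated at four or more distinct points, so they are independent.

They are therefore independent for almost every market, and $\mu$ is then not constant. The independent vectors $x^1,x^2$ lie in $\operatorname{span}(P,Q)$, so $x^1,x^2,\mu\circ x^1,\mu\circ x^2$ are also independent. If $d\circ x^k=a_k\mathbf 1+b_k\mu$ for both $k$, then

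$$x^2\circ(a_1\mathbf 1+b_1\mu)=x^1\circ(a_2\mathbf 1+b_2\mu).$$

All four coefficients must vanish, and so $d=0$. □

Now let $\hat\mu\sim\mathrm{Normal}(\mu,\Sigma/N)$. Let $\Lambda_N(\Xi)$ be the sum of the expected losses at $v_1$ and $v_2$. Let $\Lambda_N^M$ be the same sum for the Markowitz portfolios, which solve (2) without the norm term.

**Theorem 1.** *For almost every market and every regular pair with $|S|\ge4$, there are constants $C$ and $N_0$ with the following property. If $N\ge N_0$ and a diagonal matrix satisfies $\Lambda_N(\Xi)\le\Lambda_N^M$, then*

$$\frac{\Lambda^M_N-\Lambda_N(\Xi)}{\Lambda^M_N}\le\frac CN\qquad\text{and}\qquad\max_{i\in S}\sqrt{\xi_i}\le\frac CN .$$

*Proof.* Take a market as in Lemma 2. The vectors $\mathbf 1$ and $(\Sigma x^k)_S$ form a basis of $\operatorname{span}(\mathbf 1,\mu_S)$. Write $h=\hat\mu-\mu$, $\kappa=\max_{i\in S}\sqrt{\xi_i}$ and $d=\xi_S/\kappa^2$. Then $d$ lies in the compact set $\mathcal D=\{d\ge0:\max_id_i=1\}$.

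*Step 1: small $\kappa$.* For $x$ supported on $S$, consider the system

$$\mu_S+h_S-\kappa\frac{d\circ x_S}{\|x_S\|_d}=\nu\mathbf 1+\lambda\Sigma_{SS}x_S,\qquad\mathbf 1^\top x=1,\qquad x^\top\Sigma x=v_k.\tag{6}$$

At $(h,\kappa)=0$ it has the solution $(x^k,\nu_k,\lambda_k)$ for every $d$. Its Jacobian there does not depend on $d$. The Jacobian is nonsingular because $\lambda_k\Sigma_{SS}$ is positive definite and the two constraint gradients are independent.

By the implicit function theorem and compactness of $\mathcal D$, there is $\delta>0$ such that (6) has a smooth solution $X^k(h,\kappa,d)$ for $\|h\|,|\kappa|\le\delta$ and $d\in\mathcal D$. For small $\delta$, the holdings in $S$ and the multiplier $\lambda$ stay positive, and the reduced costs off $S$ stay negative. Hence $X^k$ is the robust portfolio when $\kappa>0$, whatever the entries of $\xi$ off $S$. It is the Markowitz portfolio when $\kappa=0$.

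The portfolios $X^k$ and $x^k$ have the same support and variance. Their total difference in return is therefore

$$\ell(h,\kappa,d)=\sum_{k=1}^2\lambda_k(x^k)^\top\Sigma(x^k-X^k)=\sum_{k=1}^2\frac{\lambda_k}2\|X^k-x^k\|_\Sigma^2 .$$

In particular, $\ell$ and its gradient vanish at $(h,\kappa)=0$.

If $\partial_\kappa X^k=0$ at that point, differentiating (6) gives $d\circ x_S^k\in\operatorname{span}(\mathbf 1,\mu_S)$. By Lemma 2 this cannot hold for both $k$. After shrinking $\delta$, we thus have $\partial^2_\kappa\ell\ge2a$ throughout, for some constant $a>0$.

In the same way, $X^k$ has a nonzero derivative in any direction $h$ with $h_S\notin\operatorname{span}(\mathbf 1,\mu_S)$. Since $\mathbb P(\|h\|>\delta)=O(N^{-2})$, a Taylor expansion gives $\Lambda_N^M=\Theta(1/N)$.

We also have

$$\ell(h,\kappa,d)\ge\ell(h,0,d)+\kappa\,\partial_\kappa\ell(h,0,d)+a\kappa^2.$$

Uniformly in $d$, the derivative $\partial_\kappa\ell(h,0,d)$ is a linear function of $h$ plus $O(\|h\|^2)$. The linear part integrates to zero over $\|h\|\le\delta$. Outside that event, losses are nonnegative and bounded. So there is a constant $C_1$ such that, for large $N$ and all $\kappa\le\delta$,

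$$\Lambda_N(\Xi)-\Lambda_N^M\ge\frac a2\kappa^2-\frac{C_1\kappa}N-\frac{C_1}{N^2}.$$

If the left side is nonpositive, then $\kappa=O(1/N)$ and $\Lambda_N^M-\Lambda_N(\Xi)=O(N^{-2})$. Both claims follow when $\kappa\le\delta$.

*Step 2: large $\kappa$ does not occur.* Suppose that, along a sequence $N\to\infty$, there are diagonal matrices with $\kappa>\delta$ and $\Lambda_N(\Xi)\le\Lambda^M_N$. For each $N$, choose a realization at which the total loss plus $\|h\|$ is at most its mean. Then $\hat\mu\to\mu$. By uniqueness of the true optima, the robust portfolios $\hat x^k$ converge to $x^k$.

Fix $k$. The optimality conditions of (2) provide a vector $z=\hat\mu-\nu\mathbf 1-\lambda\Sigma\hat x^k$ such that

$$z_i=\xi_i\hat x^k_i/\|\hat x^k\|_\Xi\quad\text{whenever }\hat x^k_i>0.\tag{7}$$

Pass to a subsequence along which $d\to\bar d\in\mathcal D$ and, for both $k$, the normalized vector $(1,\nu,\lambda)/\|(1,\nu,\lambda)\|$ has a limit $(\bar a,\bar\nu,\bar\lambda)$. Put $\bar z=\bar a\mu-\bar\nu\mathbf 1-\bar\lambda\Sigma x^k$.

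Suppose $\bar z_S=0$. The basis property gives $\bar a>0$ and $(\nu,\lambda)\to(\nu_k,\lambda_k)$. Thus $z$ tends to the true reduced-cost vector, which is negative off $S$. By (7), $\hat x^k$ eventually vanishes off $S$, and then $\|\hat x^k\|_\Xi\le\kappa$. For an index $i\in S$ with $\xi_i=\kappa^2$, (7) gives $z_i\ge\delta\hat x_i^k$. This contradicts $z_S\to0$.

Hence $\bar z_S\ne0$ for both $k$. By (7), $d\circ\hat x^k_S$ is a positive multiple of $z_S$. Its nonzero limit $\bar d\circ x^k_S$ is therefore a multiple of $\bar z_S\in\operatorname{span}(\mathbf 1,\mu_S)$. This contradicts Lemma 2. □

The simulations of Cornuéjols et al. (2022) favor a radius proportional to $1/N$ for the identity matrix. In the setting of Theorem 1, no diagonal matrix can use a radius of larger order on the assets held and still match the Markowitz model.

## 4. The price of diagonal estimation-error matrices

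### 4.1. An upper bound

When $\inf_Vs>0$, let $R=\sup_Vs/\inf_Vs$ be the *range* of the shortfalls.

**Theorem 2.** *Suppose exactly $m\ge1$ assets have $c_i>0$. For every set $V$ of thresholds and every distribution of $\hat\mu$,*

$$\pi(V)\le\frac{\sqrt{\min\{|V|,m\}}-1}2 .$$

*If $\inf_Vs>0$, then also $\pi(V)\le\sqrt{1+\log_2R}$.*

*Proof.* By Lemma 1 we may take $\hat\mu=0$. Given $w\ge0$ with $\mathbf 1^\top w\le W$ and a number $\delta>0$, set

$$\xi_i=\delta+\frac{c_i^2}{w_i+\delta}.$$

Suppose $x\in\mathcal X(v)$ and $t\ge0$ satisfy $c^\top x\le t$ and $c\circ x\le tw$. Then $\|x\|_\Xi^2\le\delta+t\,c^\top x\le\delta+t^2$. Also $\sum_ic_i^2/\xi_i\le W+n\delta$. The Cauchy–Schwarz inequality and (5) give

$$c^\top\hat x=\tfrac12c^\top x+c^\top(\hat x-x/2)\le\tfrac t2+\tfrac12\sqrt{(W+n\delta)(t^2+\delta)}.$$

As $\delta\to0$, the right side tends to $t(1+\sqrt W)/2$, uniformly for bounded $t$.

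For the first bound, take $x=x^*(v)$ and $t=s(v)$. The indicator vector of $\{i:c_i>0\}$ is a valid choice of $w$, with $W=m$. For finite $V$, another valid choice, with $W=|V|$, is

$$w=\sum_{v\in V:\ s(v)>0}\frac{c\circ x^*(v)}{s(v)}.$$

For the second bound, let $t_j=2^{-j}\sup_Vs$ for the integers $0\le j\le\log_2R$. Let $x^j$ have minimum variance among portfolios with $c^\top x\le t_j$. Take $w=\sum_jc\circ x^j/t_j$ and $W=1+\log_2R$. Each $v\in V$ has an index $j$ with $s(v)\le t_j<2s(v)$, and then $x^j\in\mathcal X(v)$. Use $x=x^j$ and $t=t_j$. □

The case $|V|=1$ recovers the arbitrarily small loss of Cornuéjols et al. (2022).

### 4.2. Markets with prescribed frontiers

For lower bounds, we want each threshold to pose a covering problem $A^ky\ge\mathbf 1$ of our choice. Inequalities can be encoded by adding slack assets. The difficulty is that $\Xi$ may weight these assets too, which would give it off-diagonal terms in the variables $y$. We prevent this with one extra threshold $v_0$. Any matrix that performs tolerably at $v_0$ must make both these terms and the estimate negligible.

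Let $A^1,\dots,A^L$ be nonnegative rational matrices with $m$ columns and $p$ rows in total. Let $\alpha$ be the maximum of $1$ and their row sums. Fix an integer $b\ge2$ and a rational $\eta\in(0,1/10]$. Put $A^0=e_1^\top$ and $Q_0=\{e_1\}$. For $k\ge1$, put

$$Q_k=\{y\in[0,1]^m:\ A^ky\ge\mathbf 1,\ \ A^jy\ge2b^{j-k}\mathbf 1\ \ (1\le j<k),\ \ y_1\ge\eta\}.$$

We assume that these sets are nonempty.

**Proposition 2.** *One can construct in polynomial time a market with $n=m+p+3$ assets, thresholds $v_0>\dots>v_L$ and scales $0<t_0<\dots<t_L$ such that $c_i=1$ for $i\le m$, $c_i=0$ otherwise, and $\log(1/t_0)=O(L\log b+\log(n\alpha/\eta))$. Call $(x_1,\dots,x_m)/t_k$ the trace of $x\in\mathcal X(v_k)$, and let $y^k$ be the trace of the robust portfolio at $v_k$. The following statements hold.*

*1. Every trace $y$ at $v_k$ satisfies $A^ky\ge(1-\eta)\mathbf 1$, and every point of $Q_k$ is a trace at $v_k$.*

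*2. Let $\hat\mu\sim\mathrm{Normal}(\mu,\Sigma)$, and let $\Xi$ be diagonal with $\mathbb E\,\mathbf 1^\top y^0\le1/(10\eta)$. There are a deterministic vector $d>0$ and a random variable $Z\ge0$ with $\mathbb EZ\le12\eta\sqrt n$ such that*

$$\|y^k-y/2\|_d\le\|y/2\|_d+Z\sqrt{d_1}\qquad\text{for all }k\ge1,\ y\in Q_k.\tag{8}$$

*3. Let $\hat\mu=0$. For every $d>0$ there is a diagonal $\Xi$ such that $\|y^k\|_d^2\le\|y\|_d^2+\eta$ for all $k\ge0$ and $y\in Q_k$.*

The proof is in the E-Companion. Note that $c^\top\hat x=t_k\mathbf 1^\top y^k$ at $v_k$. Statement 1 gives $(1-\eta)t_0\le s(v_0)\le t_0$, so all shortfalls are positive and (3) applies. If the hypothesis of statement 2 fails, then

$$\mathbb E\,c^\top\hat x>s(v_0)/(10\eta)\quad\text{at }v_0.\tag{9}$$

### 4.3. A matching lower bound

**Theorem 3.** *Let $m\ge2$, $N\ge1$ and $\epsilon>0$, and let $\hat\mu\sim\mathrm{Normal}(\mu,\Sigma/N)$. There is a market with $2m+3$ assets, exactly $m$ of which have $c_i>0$, and a set $V$ of $m+1$ thresholds such that*

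$$\pi(V)\ge\frac{\sqrt m-1}2-\epsilon .$$

*There is also an instance of the same size with $R\le2^{O(m)}$ and $1+\pi(V)\ge\sqrt m/6$.*

*Proof.* Multiplying $\Sigma$ and the thresholds by $N$ leaves the feasible sets unchanged, so we may take $N=1$. Apply Proposition 2 with $L=m$, $\eta\le1/(100n)$ and the one-row matrices

$$A^ky=\frac{\mathbf 1^\top y+\sqrt m\,y_k}{1+\sqrt m}.$$

Take the vector $e_k+\sum_{j<k}2b^{j-k}e_j$ and raise its first entry to $\eta$ if necessary. The result belongs to $Q_k$, so

$$s(v_k)/t_k\le1+\eta+2/(b-1).$$

Fix a diagonal $\Xi$. If (9) holds, the expected value of $c^\top\hat x$ at $v_0$ exceeds $10n\,s(v_0)$. Otherwise, take $d$ from statement 2 and choose $k$ with $d_k$ largest. The point $y=\mathbf 1/\sqrt m$ satisfies $A^jy=1$ for all $j\ge1$, so it lies in $Q_k$. Since $\|y\|_d^2\le d_k$, inequality (8) gives

$$y^k_k\le\frac1{2\sqrt m}+\frac12+Z .$$

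By statement 1, $\mathbf 1^\top y^k\ge(1-\eta)(1+\sqrt m)-\sqrt m\,y^k_k$. Taking expectations,

$$\mathbb E\,\mathbf 1^\top y^k\ge(1+\sqrt m)\left(\tfrac12-13\eta\sqrt n\right).$$

The two cases together yield

$$1+\pi(V)\ge\frac{(1+\sqrt m)(1/2-13\eta\sqrt n)}{1+\eta+2/(b-1)}.$$

For the first claim, take $\eta$ small and $b$ large. For the second, take $\eta=1/(100n)$ and $b=3$, and note that $R\le2/t_0\le2^{O(m)}$. □

Theorems 2 and 3 combine as follows.

**Corollary 1.** *For normal estimates with any fixed sample size, the following statements hold.*

1. *The supremum of the price over instances with $K$ thresholds lies between $(\sqrt{K-1}-1)/2$ and $(\sqrt K-1)/2$.*
2. *Over markets with $m\ge1$ assets of less than maximum expected return, the supremum of the price of the whole frontier is exactly $(\sqrt m-1)/2$.*
3. *Over instances with at most $K$ thresholds, at most $n$ assets and range at most $R$, the supremum of $1+\pi$ is $\Theta\big(\sqrt{\min\{K,n,1+\log R\}}\big)$.*

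## 5. Finding the best diagonal matrix

The matrix in Theorem 2 needs only $K$ solutions of (1) and a choice of scale. One might hope to recognize the markets in which a much better matrix exists. This turns out to be NP-hard.

**Theorem 4.** *Given a rational market and a set $V$ of $K\ge144$ rational thresholds, encoded in binary, it is NP-hard to distinguish $\pi(V)\le2^{-K}$ from $\pi(V)\ge\sqrt K/2-5$. This holds both for $\hat\mu\sim\mathrm{Normal}(\mu,\Sigma)$ and for the single estimate $\hat\mu=0$.*

*Proof.* We reduce from Set Splitting. The input is a family of $M$ nonempty subsets of a set $U$, each with at most three elements. The question is whether $U$ has a partition $U_1,U_2$ such that every set in the family meets both parts. This problem is NP-complete (Garey and Johnson 1979, problem SP4).

Let $q=M+12$. The $m$ coordinates consist of the elements of $U$, a pivot $*$, and a set $D$ of $q^2$ further coordinates that contains coordinate $1$. Form the following pairs $(G,H)$:

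- $(\{j\},\{*\})$ for each $j\in D$;
- $(T,\{*\})$ and $(\{*\},T)$ for each set $T$ in the family.

Write $y(G)=\sum_{i\in G}y_i$. Each pair defines a system $A^ky\ge\mathbf 1$, namely

$$y(G)+y(D\setminus G)/q\ge1,\qquad y(G)+qy_i+\eta y_1\ge1\quad(i\in H).\tag{10}$$

Counting $v_0$, there are $K=q^2+2M+1\le(q+1)^2$ thresholds. Apply Proposition 2 with

$$W=(20mq2^K)^4,\qquad\eta=W^{-3},\qquad b=2/\eta^2.$$

These numbers have polynomial bit length, and $\eta\le1/(100qn)$.

Every row of (10) has coefficient at least $\eta$ on $y_1$. So for $k\ge1$ we have $Q_k=\{y\in[0,1]^m:A^ky\ge\mathbf 1,\ y_1\ge\eta\}$. The first row has all coefficients at most one, and any unit vector supported in $G$ satisfies (10). Statement 1 therefore gives $1-\eta\le s(v_k)/t_k\le1+\eta$.

Since $\pi\le\pi_0$, it suffices to prove the lower bound for the normal estimate and the upper bound for $\hat\mu=0$.

*Suppose there is no splitting.* Fix a diagonal $\Xi$. If (9) holds, the relative loss at $v_0$ already exceeds $q$. Otherwise take $d$ from statement 2, and let $j$ maximize $d$ on $D$. For each pair $(G,H)$, the vector $y$ equal to $1/q$ on $D\cup H$ and zero elsewhere belongs to $Q_k$. We claim that for some pair

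$$y^k(G)\le\tfrac12+\tfrac2q+Z.\tag{11}$$

If $d_*\le3d_j$, use the pair $(\{j\},\{*\})$. Then $\|y\|_d^2\le d_j(1+3/q^2)$, and (8) gives $y^k_j\le\frac1{2q}+\frac12\sqrt{1+3/q^2}+Z$. This implies (11).

If $d_*>3d_j$, partition $U$ according to whether $d_i<d_*$. Some set $T$ is not split. For one of its two pairs, $d\ge d_*$ on $G$ and $d\le d_*$ on $H$. Then $\|y\|_d^2\le d_*/3+3d_*/q^2$, and $y$ vanishes on $G$. By the Cauchy–Schwarz inequality and (8),

$$y^k(G)\le\sqrt{3/d_*}\ \|y^k-y/2\|_d\le\tfrac12\sqrt{1+9/q^2}+Z,$$

which again implies (11).

The first row of (10) now gives

$$\mathbb E\,\mathbf 1^\top y^k\ge q\big(1-\eta-\mathbb E\,y^k(G)\big)\ge q/2-2-13q\eta\sqrt n .$$

Dividing by $1+\eta$ leaves at least $q/2-3$. Hence $\pi(V)\ge q/2-4\ge\sqrt K/2-5$.

*Suppose $U_1,U_2$ is a splitting.* Apply statement 3 with $d=1$ on $D\cup U_1$, $d_*=W$, and $d=W^4$ on $U_2$. Fix a pair $(G,H)$ and let $h=(\sum_{g\in G}1/d_g)^{-1}$. For all three kinds of pair, $1/3\le h\le W$, and some $i\in H$ satisfies $h^3/d_i\le1/W$.

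Take the vector with entries $h/d_g$ on $G$ and zero elsewhere, and raise its first entry to $\eta$ if necessary. It belongs to $Q_k$ and has squared $d$-norm at most $h+\eta^2$. Write $a=y^k(G)$ and $r=\sum_{l\notin G}(y^k_l)^2$. The Cauchy–Schwarz inequality and statement 3 give

$$ha^2+r\le\|y^k\|_d^2\le h+2\eta\le2h.$$

It follows that $a\le1+3\eta$, $y_i^k\le\sqrt{2h/d_i}$ and $y^k_1\le2W$. By statement 1, the row of (10) for $i$ gives $1-a\le\eta+q\sqrt{2h/d_i}+2\eta W$. Consequently

$$r\le2\eta+2h(1-a)\le3q/\sqrt W+8\eta W^2\le11q/\sqrt W .$$

At $v_0$, put $G=\{1\}$. Then $a^2+r\le1+\eta$ and $a\ge1-\eta$, so the same bounds on $a$ and $r$ hold. At every threshold, therefore,

$$\mathbf 1^\top y^k\le a+\sqrt{mr}\le1+3\eta+\sqrt{11mq}\,W^{-1/4}\le(1-\eta)(1+2^{-K}).$$

Hence $\pi_0(V)\le2^{-K}$. □

## 6. Conclusion

Diagonal estimation-error matrices are rich enough for one point of the frontier, but in general not for two. With $K$ points their worst-case price is $\sqrt K/2-O(1)$, and markets with almost this price are hard to tell from markets with almost none. A single rank-one term removes the loss. This suggests including matrices with one common factor when a whole frontier is to be calibrated.

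Like the construction they extend, our positive results use the true expected returns. They describe what a class of matrices can achieve and do not provide an estimator. The markets in Theorems 3 and 4 are badly conditioned, and their losses are large only relative to shortfalls spread over an exponential range. Theorem 2 shows that such a range is necessary for a price of order $\sqrt K$, whereas Theorem 1 concerns almost every market. We leave open the worst-case loss along the frontier as a fraction of $\max_i\mu_i-\min_i\mu_i$.

## E-Companion

### EC.1. Proof of Proposition 2

#### EC.1.1. The market

Set

$$\beta=\frac1{4(\alpha+m+2^{L+1})b^L},\qquad\omega=\frac{\eta\beta}\alpha,\qquad\gamma=\frac\omega{4n},\qquad\sigma=(\eta\gamma\beta^2)^2 .$$

Note that $\omega\le1/480$. Define

$$t_0=\omega\sigma,\qquad\tau_0=2-\sigma,\qquad g_0(\tau)=\omega(2-\tau),$$

$$t_k=\beta b^k,\qquad\tau_k=2^{-k},\qquad g_k(\tau)=t_k(2-2^k\tau)\qquad(1\le k\le L),$$

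and $\zeta=\eta t_0/2$. Each $g_k$ is decreasing, has slope at most one in absolute value, and satisfies $g_k(\tau_k)=t_k$.

A portfolio is $x=(u,z,f,o)$. Here $u\in\mathbb R^m$, there is one slack holding $z_a$ for each row $a$ of $A^0,\dots,A^L$, and $f,o$ are scalars. We write $z_0$ for the slack of $A^0$. Let $\mu$ equal $-1$ on $u$ and $0$ elsewhere. Put $\tau=f/\gamma$ and, for each row $a$ of $A^k$,

$$r_a=a^\top u-g_k(\tau)-z_a/\gamma .$$

Multiplying the constant terms by $\mathbf 1^\top x$ makes each $r_a$ linear in $x$ without changing it on $\Delta$. Define

$$Bx=(\tau,\ 3r/\zeta,\ \zeta x),\qquad\Sigma=B^\top B,\qquad v_k=\tau_k^2+\zeta^2 .$$

The matrix $B$ is injective and has at most $2n$ rows, so $\Sigma$ is positive definite. The claims about running time and $\log(1/t_0)$ follow from the formulas. Every $x\in\mathcal X(v_k)$ satisfies

$$\|Bx\|\le3,\qquad0\le\tau\le\tau_k+\zeta\le2,\qquad|r_a|\le\zeta\ \text{ for all }a.\tag{EC.1}$$

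Suppose $0\le u\le t_L\mathbf 1$ and $0\le\tau\le2$. Then $\mathbf 1^\top u\le1/4$, and $a^\top u-g_j(\tau)\le1/4$ for each row $a$ of each $A^j$. If also $|r_a|\le\zeta$ for all $a$, then $z_a\le\gamma$, and so

$$f+\mathbf 1^\top z\le(p+3)\gamma\le\omega/4.\tag{EC.2}$$

If such a pair $(u,\tau)$ satisfies $A^ju\ge g_j(\tau)\mathbf 1$ for all $j$, it therefore extends to a portfolio with $r=0$, with $o$ taking the remaining wealth. We call this portfolio the *lift* of $(u,\tau)$. For $0<\tau\le\tau_k$, its variance $\tau^2+\zeta^2\|x\|^2$ is strictly below $v_k$.

#### EC.1.2. Statements 1 and 3

Let $x\in\mathcal X(v_k)$ and let $a$ be a row of $A^k$. By (EC.1),

$$a^\top u\ge g_k(\tau_k+\zeta)-\zeta\ge t_k-2\zeta\ge(1-\eta)t_k.$$

Conversely, let $y\in Q_k$. We check that $u=t_ky$ satisfies $A^ju\ge g_j(\tau_k)\mathbf 1$ for every $j$.

- For $j=k$, this is $A^ky\ge\mathbf 1$.
- For $j>k$, we have $g_j(\tau_k)\le0$.
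- For $1\le j<k$, we have $A^ju\ge2t_j\mathbf 1$ and $g_j(\tau_k)\le2t_j$.
- For $j=0<k$, we have $u_1\ge2\beta\eta\ge2\omega\ge g_0(\tau_k)$.

So $(t_ky,\tau_k)$ has a lift $x\in\mathcal X(v_k)$. This proves statement 1, and it shows that each $v_k$ exceeds the minimum variance.

For statement 3, take $\xi_i=d_i$ for $i\le m$ and $\xi_i=\eta t_0^2$ otherwise. Then

$$t_k^2\|y^k\|_d^2\le\|\hat x\|_\Xi^2\le\|x\|_\Xi^2\le t_k^2\|y\|_d^2+\eta t_0^2.$$

#### EC.1.3. What the extra threshold forces

Let $J$ consist of the assets $f$, $o$ and all slacks other than $z_0$. We show that the hypothesis of statement 2 implies

$$\sum_{i\in J}\xi_i\le\eta^2\beta^2\xi_1\qquad\text{and}\qquad1\le2\omega\sqrt{\xi_1}.\tag{EC.3}$$

Write $\hat\mu=\mu+B^\top\Gamma$ with $\Gamma$ standard normal. Split $\Gamma=(\Gamma_0,\Gamma')$ and $Bx=(\tau,B'x)$. We have $\mathbb P(\Gamma_0\le-1)>0.15$. By Markov's inequality, $\mathbb P(\|\Gamma'\|>10n)\le0.02$ and $\mathbb P(\mathbf 1^\top y^0>1/\eta)\le0.1$. We can therefore fix a realization with

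$$\Gamma_0\le-1,\qquad\|\Gamma'\|\le10n,\qquad\mathbf 1^\top y^0\le1/\eta .$$

Let $\hat x$ be its robust portfolio at $v_0$, and put $\varphi=\sigma/\eta\le\gamma^2$. Then $\mathbf 1^\top\hat u\le\omega\varphi$. Since $\hat u_1\ge g_0(\hat\tau)-\zeta$, we get $\hat\tau\ge2-2\varphi\ge7/4$.

We compare $\hat x$ with the lift $x'\in\mathcal X(v_0)$ of $(\omega e_1,1)$. This lift exists because $g_0(1)=\omega$ and $g_j(1)\le0$ for $j\ge1$. It has $z_0'=0$.

First, the estimate favors $x'$. We have $\|B'\hat x\|^2\le v_0-\hat\tau^2\le9\varphi$ and $\|B'x'\|\le\zeta\le\sqrt\varphi$. Hence

$$\hat\mu^\top(x'-\hat x)\ge-\omega+\Gamma_0(1-\hat\tau)-40n\sqrt\varphi\ge\tfrac34-11\omega\ge\tfrac12 .$$

Second, $\hat x_i-x_i'\ge\gamma\beta$ for every $i\in J$. For $f$, the difference is $\gamma(\hat\tau-1)\ge3\gamma/4$. For $o$, (EC.2) shows that it is at least $\omega-\omega\varphi-\omega/4\ge\omega/2$. For a row $a$ of $A^j$ with $j\ge1$,

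$$(\hat z_a-z'_a)/\gamma\ge-\alpha\omega+2^jt_j(\hat\tau-1)-\zeta\ge-\beta+3\beta-\beta=\beta .$$

Outside $J$, the only nonzero entry of $x'$ is $x'_1=\omega$. Inequality (4) with $x=x'$ thus gives

$$(\gamma\beta)^2\sum_{i\in J}\xi_i+\tfrac12\|\hat x\|_\Xi\le\omega\,\xi_1\hat u_1 .$$

The right side is at most $\omega^2\varphi\,\xi_1\le\sigma\xi_1$, which proves the first part of (EC.3). It is also at most $\omega\sqrt{\xi_1}\,\|\hat x\|_\Xi$, which proves the second. Both parts concern $\Xi$ alone, so we may now use them for every realization.

#### EC.1.4. Statement 2

Set $d_1=\xi_1+\gamma^2\xi_{z_0}$ and $d_i=\xi_i$ for $2\le i\le m$. Fix $k\ge1$, a point $y\in Q_k$ and any realization of $\Gamma$. Let $\hat x$ be the robust portfolio at $v_k$, and let $x$ be the lift of $(u,\tau_k)$ with $u=t_ky$. We bound the three terms of (5).

Since $0\le z_0\le\gamma u_1$, (EC.3) gives

$$\|x\|_\Xi\le\|u\|_d+\eta\beta\sqrt{d_1}.$$

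Next, $0\le g_0\le2\omega$ on $[0,2]$. By (EC.1), the number $(\hat z_0-z_0/2)/\gamma$ differs from $\hat u_1-u_1/2$ by at most $2\omega+\zeta\le3\omega$. Dropping the coordinates in $J$ and using the triangle inequality,

$$\|\hat x-x/2\|_\Xi\ge\|\hat u-u/2\|_d-3\omega\sqrt{d_1}.$$

Finally, (EC.1) and (EC.3) give

$$\hat\mu^\top(\hat x-x)\le1+6\|\Gamma\|\le2\omega(1+6\|\Gamma\|)\sqrt{d_1}.$$

Substitute these bounds into (5), use $\omega\le\eta\beta$, and divide by $t_k\ge2\beta$. The result is (8) with $Z=\eta(3+6\|\Gamma\|)$, and $\mathbb EZ\le\eta(3+6\sqrt{2n})\le12\eta\sqrt n$. □
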